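# Segmenting High-Occupancy Toll Lanes: The Exact Gain over a Flat Toll

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we ask how much a traffic authority can gain by pricing the segments of a High Occupancy Toll (HOT) lane differently when all travelers make the same trip and the segments have proportional latency functions. We use the model of Zhang, Yang and Wu, in which travelers differ in value of time and carpool disutility. Our exact results concern one carpool size that travels for free. With $E$ equal segments, the largest possible ratio of optimal revenue to flat-toll revenue is exactly $1+1/2+\dots+1/E$, whatever the latency functions. We also find the exact ratio for unequal segments. If the two preference parameters are independent with nondecreasing hazard rates, the worst ratio over all latency functions falls to $2-1/E$. If in addition the latencies have the Bureau of Public Roads (BPR) form, a flat toll is revenue-optimal. For travel time, when the lanes share a convex latency function scaled by capacity, we determine the largest gain over all preferences and partitions and show that two segments suffice to approach it. Finally, we extend the logarithmic upper bound on revenue, with a larger constant, to tiered carpool discounts.

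## 1 Introduction

A HOT lane admits carpools at no charge or at a discount and sells its remaining capacity to solo drivers. Many such lanes are divided into separately priced segments. Zhang, Yang and Wu [1] model this arrangement as a nonatomic game in which a traveler chooses whether to carpool once, but chooses a lane on every segment. They compute optimal segment tolls for California's I-880 and explain the differences between segments by differences in demand.

Our goal is to understand whether segmentation has value when no such differences exist. Suppose that everybody drives the whole road and that every mile is like every other. Should every mile have the same price? Without carpooling the answer is yes, because the segments are then independent copies of one game. With carpooling they are linked, since a traveler compares her disutility with the benefit accumulated over the entire trip. A flat toll makes this benefit a capped linear function of her value of time. Segment tolls let the authority give it other concave shapes. We measure what this freedom is worth, for one origin-destination pair and one toll-free carpool size.

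The first part of the article (Sec. 2–3) concerns revenue. For $E$ equal segments, Table 1 gives the supremum of the ratio of optimal revenue to flat-toll revenue, where $H_E=\sum_{j\le E}1/j$. Every entry is exact, and Theorems 1 and 2 also cover unequal segments.

| Preferences | BPR latencies | All increasing latencies |
|---|:-:|:-:|
| Arbitrary | $H_E$ | $H_E$ |
| Independent | $H_E$ | $H_E$ |
| Independent and regular (Assumption 2) | $1$ | $2-1/E$ |

*Table 1: Largest revenue gain from $E$ equal segments.*

Thus cutting a homogeneous road into enough pieces can multiply revenue by any factor. Under standard assumptions on both preferences and congestion, however, it adds nothing. In that case we give a formula that converts any segment tolls into a flat toll earning at least as much.

The second part (Sec. 4–5) treats travel time and tiered discounts. When the lanes share a convex latency function scaled by capacity, we find the largest factor by which segmentation can reduce agent travel time or vehicle driving time. It is approached by a short carpool-only stretch followed by one long segment. With quartic BPR latencies, one HOT lane out of four and three-person carpools, the factor for vehicle delay is about $2.09$. We then show that the revenue gain from equal segments remains $O(\log E)$ under any fixed schedule of proportional carpool discounts.

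*Related Literature.* Yang and Huang [2], Konishi and Mun [3], and Small, Winston and Yan [4] study lane pricing with carpooling on a single stretch of road. Dahlgren [5] observes that a carpool lane can perform worse than a general-purpose lane, a comparison that reappears in Theorem 3. Michalaka, Yin and Hale [6] study multi-segment toll structures by simulation. The paper [1] supplies our model and characterizes its single-segment equilibrium, but does not bound the gain of segment tolls over a flat toll. Two recent papers bound the loss from simple tolls in other settings. Jalota, Di and Elmachtoub [7] compare static and time-varying tolls in bottleneck models. Li, Skopalik and Uetz [8] show that a uniform priority fee can fail to improve the price of anarchy on networks with dissimilar edges.

Segment tolls resemble lotteries in mechanism design, since a driver can buy a fraction of the lane. The closest work is by Gonczarowski, Immorlica, Li and Lucier [9], who study buyers with private outside options. They show that lotteries can outperform posted prices. They also prove that a posted price is optimal if the outside option is a concave function of the value, or if it is independent of the value and the value has a monotone hazard rate or decreasing marginal revenue. Our outside option is the carpool, whose worth is the value of the lane minus a private disutility, so neither case applies. Moreover, the value of the lane is itself determined by congestion.

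Several of our tools are familiar. Regularity is due to Myerson [10]. Harmonic sums are standard in the analysis of uniform prices [11]. Our lower bound in Theorem 1 uses equal-revenue groups at widely separated scales, as do the lottery constructions in [12, 13]. To our knowledge, the comparison studied here and its exact values are new.

## 2 The basic model

A unit mass of nonatomic agents travels the whole length of a highway with segments $e\in[E]$. Segment $e$ has weight $w_e>0$, and $\sum_e w_e=1$. At vehicle flow $x$, its ordinary lanes have latency $w_e\ell_o(x)$ and its HOT lanes have latency $w_e\ell_h(x)$. The following assumption holds throughout.

**Assumption 1.** *The functions $\ell_o,\ell_h$ are nonnegative, continuous and strictly increasing, and $\ell_o(0)=\ell_h(0)$.*

We say that the lanes have a *common shape* if
$$\ell_o(x)=\ell\big(x/(1-\rho)\big),\qquad \ell_h(x)=\ell(x/\rho)$$
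for a convex function $\ell$ and a HOT capacity share $\rho\in(0,1)$. *BPR latencies* are the case $\ell(u)=T+ku^n$ with $n\ge1$. The model covers segments with different BPR parameters $T_e,k_e$ and common $n,\rho$. Indeed, everyone incurs the same free-flow time $\sum_eT_e$, so we may take $w_e$ proportional to $k_e$.

An agent has value of time $\beta$ and carpool disutility $\gamma$. These have a joint density on $[0,\bar\beta]\times[0,\bar\gamma]$ that is positive in the interior. She either drives alone or joins a carpool of size $A\ge2$, in which case she counts as $1/A$ of a vehicle. She also selects a lane on each segment. A solo driver pays $w_ep_e\ge0$ to use the HOT lane of segment $e$, and carpools pay nothing. Her cost is $\beta$ times her travel time, plus her tolls, plus $\gamma$ if she carpools.

**Definition 1.** *A strategy profile is a Wardrop equilibrium if almost every agent minimizes her cost given the induced flows. The toll vector $p$ is the flat toll $t$ if $p_e=t$ for all $e$.*

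An atomless game with finitely many actions, in which costs depend continuously on the aggregate distribution of actions, has a pure equilibrium [14, 15]. Hence every $p$ has an equilibrium. We do not need uniqueness, since our bounds and constructions apply to every equilibrium of the tolls concerned.

Let $R^{\rm seg}$ be the supremum of revenue over all toll vectors and their equilibria. Let $R^{\rm flat}$ be the supremum over flat tolls.

## 3 Equilibrium characterization and revenue gains

### 3.1 Equilibrium characterization

Fix an equilibrium with lane flows $x_{o,e},x_{h,e}$ and carpooling share $P$. Define
$$\delta_e=\ell_o(x_{o,e})-\ell_h(x_{h,e}),\qquad z_e=x_{h,e}-P/A,\qquad V(\beta)=\sum_e w_e\min\{\beta\delta_e,p_e\}.$$
For $P,z\ge0$ with $P+z\le1$, let
$$\Delta(P,z)=\ell_o(1-P-z)-\ell_h(z+P/A).$$
This function is continuous and strictly decreasing in each argument. Write $\Delta_0=\Delta(0,0)>0$.

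**Lemma 1.** *Every equilibrium has the following properties.*

*(a) $\delta_e\ge0$, with equality exactly when $p_e=0$. If $p_e\le p_j$, then $\delta_e\le\delta_j$.*

*(b) Up to a null set, the carpoolers are the agents with $\gamma<V(\beta)$. Moreover, $\Delta(P,0)>0$.*

*(c) $z_e\ge0$ and $\delta_e=\Delta(P,z_e)\le\Delta_0$. If $p_e>0$, the mass of toll payers on $e$ is*
$$z_e=\Pr\big(\beta>b_e,\ \gamma>V(\beta)\big),\qquad b_e:=p_e/\delta_e .$$

Revenue is therefore $\sum_e w_ep_ez_e$. Under a flat toll $t>0$, all segments have the same latency difference $\delta$. The shares of carpoolers and payers are then
$$\mathcal P(\delta,t)=\Pr(\gamma<\min\{\beta\delta,t\}),\qquad \mathcal Z(\delta,t)=\Pr(\beta\delta>t,\ \gamma>t).$$
Both are nondecreasing in $\delta$, so the equation $\delta=\Delta(\mathcal P(\delta,t),\mathcal Z(\delta,t))$ determines $\delta$. This is the single-segment equilibrium of [1, Theorem 1]. We denote its share of payers by $z^*(t)$.

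The next lemma bounds flat-toll revenue without solving this equation.

**Lemma 2.** *Let $d,t>0$. If $d\le\Delta(P,z)$, $\mathcal P(d,t)\le P$ and $\mathcal Z(d,t)\ge z$, then $z^*(t)\ge z$. In particular, $R^{\rm flat}\ge tz$.*

### 3.2 Arbitrary preferences

Sort the weights as $w_{(1)}\ge\dots\ge w_{(E)}$ and put
$$\Lambda(w)=\sum_{e=1}^E\frac{w_{(e)}}{w_{(e)}+\dots+w_{(E)}}.$$
Equal weights give $\Lambda(w)=H_E$. Rapidly decreasing weights bring $\Lambda(w)$ arbitrarily close to $E$.

**Theorem 1.** *For every preference distribution, $R^{\rm seg}\le\Lambda(w)R^{\rm flat}$. For every $w$, $A$, $\ell_o$ and $\ell_h$, there are distributions with independent $\beta$ and $\gamma$ for which $R^{\rm seg}/R^{\rm flat}$ is arbitrarily close to $\Lambda(w)$.*

An informal example shows where the gain comes from. Take two equal segments, hold the latency differences fixed, and break ties in favor of paying. Two drivers value the whole HOT trip at 2 and never carpool. A third values it at 10 and has $\gamma=6$. The best flat tolls, 2 and 6, both earn 6. Charging 1 on the first half and 5 on the second earns 8. The cheap half attracts the first two drivers at no loss, because the third could never be charged more than 6 in total.

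For the upper bound, we observe that an agent who pays on segment $e$ has also declined the carpool benefit on all more expensive segments. She would therefore accept a flat toll equal to $p_e$ times the total weight of $e$ and those segments. Lemma 2 shows that the resulting number of payers is preserved when congestion adjusts. Complete proofs of all results are in Appendix A.

### 3.3 Regular preferences

Let $\bar F$ and $\bar G$ be the survival functions of $\beta$ and $\gamma$, with densities $f$ and $g$. Let $\mu_\beta=\bar F/f$ and $\mu_\gamma=\bar G/g$ be the inverse hazard rates.

**Assumption 2.** *The parameters $\beta$ and $\gamma$ are independent, and $f,g$ are continuous and positive on $(0,\bar\beta)$ and $(0,\bar\gamma)$. The functions $x-\mu_\beta(x)$, $x-\mu_\gamma(x)$ and $x/\mu_\gamma(x)$ are nondecreasing.*

The three monotonicity conditions hold whenever both hazard rates are nondecreasing. Examples are uniform, truncated exponential and truncated normal distributions.

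**Theorem 2.** *Suppose that Assumption 2 holds.*

*(a) Suppose that, for each $P$, the function $z\mapsto1/\Delta(P,z)$ is convex where $\Delta>0$. This holds for BPR latencies. Then $R^{\rm seg}=R^{\rm flat}$. More precisely, given an equilibrium with positive revenue, the flat toll*
$$t=\Big(\sum_e w_e\delta_e\Big)\frac{\sum_e w_ep_ez_e}{\sum_e w_e\delta_ez_e}\tag{1}$$
*earns at least as much.*

*(b) For arbitrary latencies, $R^{\rm seg}\le(2-\min_e w_e)R^{\rm flat}$. For every $w$ and $A$ this constant is best possible, even for uniformly distributed preferences and convex latencies.*

The toll (1) is the end-to-end time saving of the HOT lane multiplied by the average price paid per minute saved. It can be computed from operating data without estimating the preference distribution.

Both parts rest on the following lemma. It replaces a concave carpool benefit by a capped linear one that produces no more carpoolers and no fewer payers.

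**Lemma 3.** *Suppose that Assumption 2 holds. Let $U(\beta)=\sum_j d_j\min\{\beta,b_j\}$ be a finite sum with $d_j,b_j>0$, and put*
$$d=\sum_jd_j,\qquad \zeta_j=\Pr\big(\beta>b_j,\ \gamma>U(\beta)\big),\qquad \zeta=\frac1d\sum_jd_j\zeta_j .$$
*If $\zeta>0$ and $t=\zeta^{-1}\sum_jd_jb_j\zeta_j$, then*
$$\mathcal P(d,t)\le\Pr(\gamma<U(\beta))\qquad\text{and}\qquad\mathcal Z(d,t)\ge\zeta .$$

For part (a) we take $U=V$, and Jensen's inequality gives the remaining hypothesis of Lemma 2. For part (b) we apply the lemma to the expensive segments only and treat the cheap segments one at a time.

## 4 Travel time gains

Suppose now that the lanes have a common shape. Put $s=1$ for total agent travel time and $s=1/A$ for total vehicle driving time. Define
$$J(P,z)=(1-P-z)\,\ell_o(1-P-z)+(z+sP)\,\ell_h(z+P/A).$$
In equilibrium the objective equals $\sum_e w_eJ(P,z_e)$. This formula also holds on untolled segments, where the two lanes are equally fast. Let $J^{\rm seg}$ and $J^{\rm flat}$ be its infima over the equilibria of all tolls and of flat tolls, respectively.

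Two flat tolls play a special role. The zero toll gives the value $\ell(1)$. A prohibitive toll gives $J(\theta,0)$, where $\theta$ is the resulting carpooling share. We have $\Delta(\theta,0)>0$ exactly when $\theta<\bar\theta:=A\rho/(1-\rho+A\rho)$. Define
$$J_{\min}(\theta)=\min\{J(\theta,z):z\ge0,\ \Delta(\theta,z)\ge0\},\qquad
\Theta=\sup_{0\le\theta<\bar\theta}\frac{\min\{\ell(1),J(\theta,0)\}}{J_{\min}(\theta)} .$$

**Theorem 3.** *Suppose that the lanes have a common shape. For all weights and preference distributions, $J^{\rm flat}\le\Theta J^{\rm seg}$. The better of the zero toll and the prohibitive toll already meets this bound. For every $\ell$, $\rho$ and $A$, the ratio $J^{\rm flat}/J^{\rm seg}$ comes arbitrarily close to $\Theta$ with two segments of suitable weights and independent $\beta,\gamma$.*

In the extremal instances, a group with a very high value of time can be induced to carpool. A flat toll does this only by pricing everyone else out of the entire HOT lane. A short carpool-only stretch gives the same incentive and leaves the rest of the lane available.

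**Corollary 1.** *For $\ell(u)=u^n$ with $n\ge1$ and the vehicle driving time objective,*
$$\Theta=\big(1-\theta^*+\theta^*/A\big)^{-(n+1)},$$
*where $\theta^*\in(0,\bar\theta)$ is the unique solution of*
$$\frac{(1-\theta)^{n+1}}{(1-\rho)^n}+\frac{(\theta/A)^{n+1}}{\rho^n}=1 .$$

Here $\theta^*$ is the carpooling share at which a carpool-only lane breaks even with an untolled road. Free-flow time does not affect equilibria, so the corollary applies to vehicle delay, meaning driving time in excess of free flow, under any BPR latency. For $n=4$, $\rho=1/4$ and $A=3$, we obtain $\theta^*\approx0.2056$ and $\Theta\approx2.09$.

## 5 Extension to multiple occupancy levels

As in [1, Sec. 4], let agents choose an occupancy $m\in[M]$ with disutility $\gamma_m\ge0$, where $\gamma_1=0$. We assume that $(\beta,\gamma_2,\dots,\gamma_M)$ has a density on a box. A vehicle with $m$ occupants pays $\kappa_mw_ep_e$ on segment $e$, shared equally. The schedule is fixed, with $\kappa_1=1$ and $0\le\kappa_m\le1$. Let
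$$\alpha=\min\{\kappa_m/m:\kappa_m>0\}.$$

**Theorem 4.** *For every equilibrium with revenue $R$, there is a flat toll with the same discount schedule whose equilibria all earn at least $\alpha^2R/\Lambda(w)$.*

The I-880 schedule described in [1] has $\kappa=(1,1/2,0)$, so $\alpha=1/4$. We do not claim that the dependence on $\alpha$ is sharp.

## 6 Concluding remarks

We have shown that carpooling gives a reason to price identical segments differently, and we have determined how large the resulting gains in revenue and travel time can be. For regular independent preferences and BPR latencies, revenue maximization on such a road reduces to choosing one number. We have not treated multiple origin-destination pairs or the total-cost objective of [1]. The largest travel time gain under Assumption 2 also remains open.

## Appendix A: Proof of Results

We ignore null sets of agents. The physical order of the segments does not affect the game, so we relabel them freely. For a given labeling, $W_e=\sum_{j\ge e}w_j$.

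### Proof of Lemma 1

If $\delta_e<0$, all agents use the ordinary lanes of $e$, and Assumption 1 gives $\delta_e>0$. If $p_e=0<\delta_e$, all agents use the HOT lane, which gives $\delta_e<0$. Hence $\delta_e\ge0$, and $p_e=0$ implies $\delta_e=0$.

Subtract $\beta\sum_e w_e\ell_h(x_{h,e})$ from all costs. The best carpool action then costs $\gamma$ and the best solo action costs $V(\beta)$. This identifies the carpoolers.

There are $1-P+P/A$ vehicles, so $x_{o,e}=1-P-z_e$. If $\delta_e>0$, all carpools use the HOT lane of $e$, and a solo driver does so exactly when $\beta>b_e$. This gives (c) for such $e$, and also $\Delta(P,0)\ge\delta_e>0$. If all $\delta_e$ vanish, then $P=0$, and again $\Delta(P,0)>0$. This proves (b).

Suppose that $\delta_e=0$. Then $z_e>0$, since otherwise $\delta_e\ge\Delta(P,0)>0$. Thus some solo drivers use the HOT lane without saving time, and so $p_e=0$. This completes (c) and the first statement of (a).

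Finally, suppose that $p_e\le p_j$ and $\delta_e>\delta_j$. Every agent in the HOT lane of $j$ then strictly prefers the HOT lane on $e$. Hence $x_{h,e}\ge x_{h,j}$ and $x_{o,e}\le x_{o,j}$, contradicting $\delta_e>\delta_j$. $\square$

### Proof of Lemma 2

Let $\delta^*$ and $P^*$ belong to the equilibrium of the flat toll $t$. If $\delta^*\ge d$, then $z^*(t)\ge\mathcal Z(d,t)\ge z$. If $\delta^*<d$, then $P^*\le\mathcal P(d,t)\le P$. In this case $z^*(t)<z$ would give $\delta^*=\Delta(P^*,z^*(t))\ge\Delta(P,z)\ge d$, a contradiction. $\square$

### Proof of Theorem 1

*Upper bound.* Fix an equilibrium and label the segments so that $p_1\le\dots\le p_E$. For a segment with $p_e>0$, put $d=W_e\delta_e$ and $t=W_ep_e$. By Lemma 1(a),
$$V(\beta)\ge W_e\min\{\beta\delta_e,p_e\}=\min\{\beta d,t\}.$$
Hence $\mathcal P(d,t)\le P$. A payer on $e$ has $\beta d>t$ and $\gamma>V(\beta)\ge t$, so $\mathcal Z(d,t)\ge z_e$. Also $d\le\delta_e=\Delta(P,z_e)$. Lemma 2 gives $W_ep_ez_e\le R^{\rm flat}$, and therefore
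$$\sum_e w_ep_ez_e\le R^{\rm flat}\sum_e w_e/W_e .$$

Consider consecutive weights $y,x$, followed by weights of total $S$. Their contribution to the last sum exceeds their contribution in the opposite order by
$$\frac{xy}{S+x+y}\Big(\frac1{S+x}-\frac1{S+y}\Big),$$
which is nonnegative when $y\ge x$. The sum is thus largest for nonincreasing weights, where it equals $\Lambda(w)$.

*Construction.* Label the weights in nonincreasing order. Fix $\eta\in(0,1/3)$ and let $K\to\infty$. Put $g_1=1$ and $g_{e+1}=g_eW_e$. Let $\bar G=1$ on $[0,K]$, and for $2\le e\le E$ let
$$\bar G(x)=\begin{cases}g_e,&K^{e-1}\le x\le W_eK^e,\\ g_{e+1}K^e/x,&W_eK^e\le x\le K^e.\end{cases}$$
Let $\bar G$ fall linearly to zero on $[K^E,2K^E]$. For large $K$ this is an absolutely continuous survival function. For each $e\in[E]$ it satisfies
$$\bar G(W_eK^e)=g_e,\qquad x\bar G(x)\le g_{e+1}K^e\quad\text{for }x\le K^e .$$

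Choose $v=\beta\Delta_0$ independently of $\gamma$. With probability $\lambda_e=1/(g_{e+1}K^e)$, the agent belongs to class $e$ and $v$ is uniform on $[(1-2\eta)K^e,(1-\eta)K^e]$. The remaining agents form class 0, with $v$ uniform on $[0,1/K]$.

To make the density positive, independently replace each of $v,\gamma$, with probability $\varepsilon=K^{-E-1}$, by a uniform draw from $[0,2K^E]$. Call an agent *unperturbed* if neither is replaced.

*Flat tolls.* Since $\delta\le\Delta_0$, a flat toll $t$ earns at most $t\Pr(v>t,\gamma>t)$. Perturbed agents contribute at most $2\varepsilon\cdot2K^E=4/K$. Unperturbed agents contribute at most $1/K$ if $t\le1/K$, and nothing if $t>K^E$. Otherwise let $e\ge1$ be least with $t\le K^e$. They then contribute at most
$$g_{e+1}K^e\sum_{j\ge e}\lambda_j=1+O(1/K).$$
Thus $R^{\rm flat}\le1+O(1/K)$.

*Segment tolls.* Set $p_e=(1-3\eta)K^e$ and consider any equilibrium. Unperturbed agents of class 0 drive alone in the ordinary lanes. Hence $P+z_e=O(1/K)$ and $\delta_e\to\Delta_0$. For large $K$, an unperturbed agent of class $e$ therefore has $\beta\delta_e>p_e$ and
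$$V(\beta)\le K^{e-1}+W_e(1-\eta)K^e<W_eK^e .$$
She pays on $e$ whenever $\gamma>W_eK^e$. Consequently
$$z_e\ge(1-\varepsilon)^2\lambda_eg_e=\frac{(1-\varepsilon)^2}{W_eK^e},$$
and revenue is at least $(1-\varepsilon)^2(1-3\eta)\Lambda(w)$. Let $K\to\infty$ and then $\eta\to0$. $\square$

### Proof of Lemma 3

Replacing $(\beta,b_j,d_j)$ by $(d\beta,db_j,d_j/d)$ preserves the hypotheses and the value of $t$. We may therefore assume that $d=1$. Define
$$q(\beta)=\sum_{b_j<\beta}d_j,\qquad \pi(\beta)=\sum_{b_j<\beta}d_jb_j .$$
Then $U=\pi+(1-q)\beta$ and $\pi\le q\beta$. Also $U'=1-q$ away from the points $b_j$. Independence gives
$$\zeta=\mathbb E[q\,\bar G(U)],\qquad t\zeta=\mathbb E[\pi\,\bar G(U)].\tag{2}$$
The number $t$ is an average of those $b_j$ with $\zeta_j>0$, so $0<t<\bar\beta$. Moreover $\pi\le qU<q\bar\gamma$ wherever $q\bar G(U)>0$, so $t<\bar\gamma$.

*Step 1: a tangent inequality.* For $u\in(0,\bar\gamma)$ and $x>0$,
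$$\bar G(u)\ge\bar G(x)\Big(1+\frac{x-u}{\mu_\gamma(u)}\Big).\tag{3}$$
This is trivial if $\bar G(x)=0$ or the bracket is nonpositive. Otherwise write
$$\bar G(u)/\bar G(x)=\exp\int_u^x\frac{dy}{\mu_\gamma(y)}.$$
Assumption 2 gives $\mu_\gamma(y)\le\mu_\gamma(u)+y-u$ for $y\ge u$, and the reverse inequality for $y\le u$. Integration yields (3) in both cases. The same inequality holds for $\bar F$ and $\mu_\beta$.

*Step 2: carpoolers.* Let $u=\min\{\beta,t\}$. We claim that
$$\frac{U-u}{\mu_\gamma(u)}\ge\frac{\pi-tq}{\mu_\gamma(t)}.\tag{4}$$
For $\beta\ge t$, this follows from $U-t=\pi+(1-q)\beta-t\ge\pi-tq$. For $\beta<t$, we use $\pi/\beta-q\le0$ and the monotonicity of $x/\mu_\gamma(x)$:
$$\frac{U-\beta}{\mu_\gamma(\beta)}=\frac{\beta}{\mu_\gamma(\beta)}\Big(\frac\pi\beta-q\Big)\ge\frac{t}{\mu_\gamma(t)}\Big(\frac\pi\beta-q\Big)\ge\frac{\pi-tq}{\mu_\gamma(t)} .$$
By (3), (4) and (2),
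$$\mathbb E[\bar G(u)-\bar G(U)]\ge\frac{\mathbb E[(\pi-tq)\bar G(U)]}{\mu_\gamma(t)}=0 .$$
This says that $\mathcal P(1,t)\le\Pr(\gamma<U(\beta))$.

*Step 3: payers.* We must show that $\zeta\le\bar F(t)\bar G(t)$. Put
$$L=\Big(\frac1{\mu_\beta(t)}+\frac1{\mu_\gamma(t)}\Big)^{-1},\qquad a=\frac L{\mu_\beta(t)}\in(0,1),\qquad \hat x=1+\frac{x-t}L .$$
Apply (3) at $u=t$, together with the inequality $\hat x^{c}\le1+c(\hat x-1)$ for $c\in(0,1)$. For $x>0$ with $\hat x>0$, this gives
$$\bar F(x)\le\bar F(t)\,\hat x^{-a},\qquad \bar G(x)\le\bar G(t)\,\hat x^{a-1}.\tag{5}$$
Note that $L\hat x/a=\mu_\beta(t)+(x-t)/a$ and $a<1$. Assumption 2 therefore gives, on $(0,\bar\beta)$,
$$\mu_\beta(x)\ge L\hat x/a\ \ \text{for }x\le t,\qquad \mu_\beta(x)\le L\hat x/a\ \ \text{for }x\ge t.\tag{6}$$

Define $\varphi(\beta)=\sum_{b_j<\beta}d_j\hat b_j=q+(\pi-tq)/L$. Then
$$\varphi=\hat U-\hat\beta\,U'\quad\text{away from the }b_j,\qquad \mathbb E[\varphi\,\bar G(U)]=\zeta,$$
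where the second identity follows from (2). As $\beta$ increases, $\varphi$ starts at zero and takes all its downward jumps before its upward jumps. Since $\zeta>0$, it is positive exactly on a half-line $(\beta_0,\infty)$, where $0<\beta_0<\bar\beta$ and $\hat\beta_0>0$. On this half-line, $0<\varphi\le\hat U\le\hat\beta$. By (5),
$$\zeta\le\bar G(t)\int_{\beta_0}^{\bar\beta}\varphi\,\hat U^{a-1}f\,d\beta .\tag{7}$$

On $[\beta_0,\bar\beta]$, define the absolutely continuous function
$$Q(\beta)=\begin{cases}\bar F(t)\hat\beta^{-a},&\beta\le t,\\ \bar F(\beta),&\beta\ge t.\end{cases}$$
We claim that $-Q'\ge f$ and $aQ/L\le-\hat\beta Q'$ almost everywhere. For $\beta<t$, the second relation is an equality, and the first follows from $f=\bar F/\mu_\beta$, (5) and (6). For $\beta>t$, the first is an equality, and the second is (6). Hence
$$-\big(\hat U^aQ\big)'=\hat U^{a-1}\Big(-Q'\hat U-\frac aLQU'\Big)\ge\hat U^{a-1}(-Q')\,\varphi\ge\varphi\,\hat U^{a-1}f .$$
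The integral in (7) is therefore at most
$$\hat U(\beta_0)^aQ(\beta_0)\le\hat\beta_0^{\,a}Q(\beta_0)\le\bar F(t),$$
where the last step uses (5). Thus $\zeta\le\bar F(t)\bar G(t)=\mathcal Z(1,t)$. $\square$

### Proof of Theorem 2

*Part (a).* Apply Lemma 3 to the tolled segments with $d_e=w_e\delta_e$. Then $U=V$ and $\zeta_e=z_e$. The revenue equals $t\zeta$, and $t$ is given by (1). By convexity,
$$\frac1{\Delta(P,\zeta)}\le\sum_{e:\,p_e>0}\frac{w_e\delta_e}{d}\cdot\frac1{\delta_e}\le\frac1d .$$
All hypotheses of Lemma 2 hold with $z=\zeta$, so the flat toll $t$ earns at least $t\zeta$.

For BPR latencies, $\Delta=k(u_o^n-u_h^n)$, where $u_o$ and $u_h$ are nonnegative affine functions of $z$. The set
$$\{(z,r):r\ge0,\ \|(r,u_h(z))\|_n\le u_o(z)\}$$
is convex. Hence $\Delta^{1/n}$ is concave where $\Delta>0$, and $1/\Delta=(\Delta^{1/n})^{-n}$ is convex there.

*Part (b), upper bound.* Fix an equilibrium with positive revenue. Consider only the tolled segments, labeled in nondecreasing order of $b_e$. By Lemma 1(c), $z_e$ is nonincreasing and $\delta_e$ is nondecreasing in $e$. The last of these segments thus has the largest $p_e$, and satisfies $V(b_e)\le p_e$. Let $i$ be the first index with $V(b_i)\le p_i$.

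For $e<i$, we have $V(b_e)>p_e$. Since $V$ is concave and nondecreasing with $V(0)=0$, it follows that $V(\beta)\ge\min\{\beta\delta_e,p_e\}$ for all $\beta$. As in the proof of Theorem 1, Lemma 2 with $(d,t)=(\delta_e,p_e)$ gives $p_ez_e\le R^{\rm flat}$.

For the other segments, put $d_i=b_i^{-1}\sum_{e\le i}w_ep_e$ and $d_e=w_e\delta_e$ for $e>i$. Let $U(\beta)=\sum_{e\ge i}d_e\min\{\beta,b_e\}$. Then $U\le V$, with equality for $\beta\ge b_i$. In the notation of Lemma 3,
$$\zeta_e=z_e\ \ (e\ge i),\qquad \zeta\le z_i,\qquad d=V(b_i)/b_i\le\delta_i\le\Delta(P,\zeta).$$
If $\zeta=0$, these segments earn nothing. Otherwise Lemmas 2 and 3 give
$$R^{\rm flat}\ge\sum_{e\ge i}d_eb_ez_e\ge\sum_{e\ge i}w_ep_ez_e .$$
Total revenue is therefore at most $(1+\sum_{e<i}w_e)R^{\rm flat}\le(2-w_i)R^{\rm flat}$.

*Part (b), tightness.* Let $r$ be the maximum of $z(1-z)(1-2z)$ on $[0,1/2]$, attained at $z_0$. For small $\varepsilon>0$, let $\beta$ be uniform on $[0,1]$ and let $\gamma$ be independent and uniform on $[0,\bar\gamma]$, where $\bar\gamma=2r/\varepsilon^2$. Take
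$$\ell_h(x)=x,\qquad \ell_o(x)=x+\varepsilon^{-3}(x-1+\varepsilon)^+ .$$

Consider a flat toll $t$ with $z>0$ payers. Then $t<\bar\gamma$ and $z\le1-t/\delta$. There are two cases.

- If $P+z\ge\varepsilon$, then $0<\delta\le1-2z$, so $tz\le z(1-z)(1-2z)\le r$.
- If $P+z<\varepsilon$, we use $P\ge\Pr(\gamma<\beta t)=t/(2\bar\gamma)$. This gives $tz\le2\bar\gamma Pz\le\bar\gamma\varepsilon^2/2=r$.

Hence $R^{\rm flat}\le r$.

Now let segment $E$ have the least weight. Set $w_Ep_E=\varepsilon\bar\gamma$, and set $p_e=(1-z_0)(1-2z_0)$ for $e<E$. In any equilibrium $V\le1+\varepsilon\bar\gamma\le2\varepsilon\bar\gamma$. Therefore
$$P\le2\varepsilon,\qquad z_e\ge(1-2\varepsilon)(1-b_e)\quad\text{for all }e.\tag{8}$$
Fix $\eta\in(0,z_0)$ and take $\varepsilon$ sufficiently small.

Suppose that $z_e\le z_0-\eta$ for some $e<E$. Then $\delta_e\ge1-2z_e-2P\ge1-2z_0$, so $b_e\le1-z_0$. By (8), $z_e\ge(1-2\varepsilon)z_0$, a contradiction.

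Suppose that $z_E\le(1/2-\eta)\varepsilon$. Then (8) gives $b_E\ge1-\varepsilon$. Since $V(\beta)\le1+\varepsilon\bar\gamma\beta/b_E$, we obtain $P\le\varepsilon/2+O(\varepsilon^2)$. Hence $P+z_E\le\varepsilon-\eta\varepsilon/2$, and so $\delta_E\ge\eta\varepsilon^{-2}/2$. This gives $b_E=\varepsilon\bar\gamma/(w_E\delta_E)=O(\varepsilon)$, a contradiction.

Revenue is thus at least
$$(1-w_E)(1-z_0)(1-2z_0)(z_0-\eta)+(1-2\eta)r,$$
which tends to $(2-w_E)r$ as $\eta\to0$. $\square$

### Proof of Theorem 3

The function $c(u)=u\ell(u)$ is convex and increasing. We use three facts.

(i) $J(0,z)\ge\ell(1)$, by Jensen's inequality, with equality at $z=\rho$.

(ii) $J(P,z)\ge J(P+z,0)$, directly from the definition.

(iii) $J(\theta,0)$ is nonincreasing on $[0,\bar\theta]$. Indeed, its derivative is $-c'(u_o)+sc'(u_h)\le0$ almost everywhere, where $u_o=(1-\theta)/(1-\rho)\ge u_h=\theta/(A\rho)$.

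*Upper bound.* The flat toll $\bar\gamma$ has no payers. Its carpooling share $\theta_H<\bar\theta$ satisfies $\theta_H=\Pr(\gamma<\beta\Delta(\theta_H,0))$.

Consider any equilibrium of any toll vector. We have $V(\beta)\le\beta\Delta(P,0)$. If $P>\theta_H$, this would give $P\le\Pr(\gamma<\beta\Delta(\theta_H,0))=\theta_H$. Hence $P\le\theta_H$. By (iii), the better of the flat tolls $0$ and $\bar\gamma$ has value at most
$$\min\{\ell(1),J(P,0)\}\le\Theta J_{\min}(P)\le\Theta\sum_e w_eJ(P,z_e).$$

*Construction.* At $\theta=0$, the ratio defining $\Theta$ equals 1 by (i). Fix $\theta\in(0,\bar\theta)$, and let $z^\circ$ attain $J_{\min}(\theta)$. Since $\Delta(\theta,z^\circ)\ge0$, we have $z^\circ<1-\theta$.

Let $\varepsilon\to0$ and take $\gamma$ uniform on $[1,2]$. Independently, let $v=\beta\Delta_0$ be uniform on $[0,1]$ with probability $1-\theta$ (*low* agents), and uniform on $[\varepsilon^{-2},2\varepsilon^{-2}]$ otherwise (*high* agents). To make the density positive, independently replace each variable, with probability $\varepsilon$, by a uniform draw between zero and its maximum. Unperturbed low agents never carpool, since $V(\beta)\le v\le1$. Thus $P\le\theta+2\varepsilon<\bar\theta$ in every equilibrium.

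*Flat tolls.* If $t\le1$, then $P\le\varepsilon$. By (i) and uniform continuity, the objective is at least $\ell(1)-o(1)$. If $t>1$, unperturbed low agents do not pay, so $P+z\le\theta+2\varepsilon$. By (ii) and (iii), the objective is at least $J(\theta+2\varepsilon,0)$. Hence
$$J^{\rm flat}\ge\min\{\ell(1),J(\theta,0)\}-o(1).$$

*Segment tolls.* Take
$$w=(\varepsilon,1-\varepsilon),\qquad p_1=\frac2\varepsilon,\qquad p_2=\frac{\Delta(\theta,z^\circ)}{\Delta_0}\Big(1-\frac{z^\circ}{1-\theta}\Big),$$
and consider any equilibrium. A payer on segment 1 would have $\gamma>V(\beta)\ge2$, so $z_1=0$. Therefore $\delta_1=\Delta(P,0)$ is bounded away from zero. For small $\varepsilon$, every unperturbed high agent has $V(\beta)\ge\min\{\varepsilon\beta\delta_1,2\}=2$ and carpools. Thus $P\to\theta$.

If $p_2=0$, then $\Delta(P,z_2)=0=\Delta(\theta,z^\circ)$, so $z_2\to z^\circ$. If $p_2>0$, then $z_2=h(\Delta(P,z_2))+O(\varepsilon)$, where
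$$h(\delta)=(1-\theta)(1-p_2\Delta_0/\delta)^+,\qquad h(0)=0 .$$
The function $h$ is continuous and nondecreasing. The equation $z=h(\Delta(\theta,z))$ therefore has at most one solution, and $z^\circ$ solves it. Again $z_2\to z^\circ$.

In both cases the objective tends to $J(\theta,z^\circ)=J_{\min}(\theta)$. Taking the supremum over $\theta$ completes the proof. $\square$

### Proof of Corollary 1

Let $N=1-\theta+\theta/A$ be the mass of vehicles, and let $\sigma\ge1-\rho$ be the fraction of them in the ordinary lanes. Then
$$J=N^{n+1}\Big(\frac{\sigma^{n+1}}{(1-\rho)^n}+\frac{(1-\sigma)^{n+1}}{\rho^n}\Big).$$
The bracket equals 1 at $\sigma=1-\rho$ and increases with $\sigma$. Hence $J_{\min}(\theta)=N^{n+1}$.

Along $z=0$, both $N$ and $\sigma=(1-\theta)/N$ decrease in $\theta$. Thus $J(\theta,0)$ decreases strictly from $(1-\rho)^{-n}>1$ to a value below 1 at $\bar\theta$, which defines $\theta^*$. For $\theta\le\theta^*$, the ratio defining $\Theta$ is $N^{-(n+1)}$, which increases. For $\theta\ge\theta^*$, it is the bracket, which decreases. The maximum is at $\theta^*$. $\square$

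### Proof of Theorem 4

Put $\alpha_m=\kappa_m/m$, and call level $m$ *exempt* if $\alpha_m=0$. The first and last paragraphs of the proof of Lemma 1 still show that $\delta_e\ge0$, and that $p_e\le p_j$ implies $\delta_e\le\delta_j$. Net of HOT travel time, level $m$ costs $\gamma_m+V_m(\beta)$, where
$$V_m(\beta)=\sum_jw_j\min\{\beta\delta_j,\alpha_mp_j\}.$$
Almost every agent has a unique best level.

Label the segments in nondecreasing order of $p_e$, and fix a segment $e$ with positive revenue. Then $\delta_e>0$. Let $\nu_e$ be its mass of paying vehicles, let $z_e\ge\nu_e$ be the mass of their occupants, and let $P$ be the mass of exempt agents. The segment earns at most $w_ep_e\nu_e$. Put $d=W_e\delta_e$ and $t=\alpha W_ep_e$. Then
$$V_m(\beta)\ge\min\{\beta d,\alpha_mt\}\quad\text{for all }m.\tag{9}$$

Consider any equilibrium of the flat toll $t$, and mark its quantities with stars. Its common latency difference $\delta^*$ is positive, since otherwise nobody would carpool or pay and the HOT lane would be empty. Each agent is then exempt in the HOT lane, pays on all segments, or drives alone in the ordinary lanes. We claim that $z^*\ge\nu_e$.

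*Case $\delta^*\ge d$.* An original payer on $e$ at level $m$ has $\beta d>\alpha_mW_ep_e\ge t$. Under the flat toll she therefore prefers paying alone to the ordinary lanes. By (9), level $m$ costs her no more than before, so she still prefers it to every exempt level. She thus pays, and $z^*\ge z_e\ge\nu_e$.

*Case $\delta^*<d$.* By (9), no level has become more expensive, and the exempt levels cost the same as before. An agent who chooses an exempt level under the flat toll therefore chose that same level originally. Hence neither the mass of exempt agents nor the mass of exempt vehicles has increased. Since $\delta^*<\delta_e$, one of the following holds.

- $x_o^*<x_{o,e}$. Then $1-P^*-z^*<1-P-z_e$, so $z^*>z_e\ge\nu_e$.
- $x_h^*>x_{h,e}$. Then the mass of paying vehicles exceeds $\nu_e$, so $z^*>\nu_e$.

This proves the claim. Each paying agent pays at least $\alpha t$, so the flat toll earns at least $\alpha^2W_ep_e\nu_e$. Finally, choose $e$ to maximize $W_ep_e\nu_e$. Then
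$$R\le\sum_jw_jp_j\nu_j\le\Lambda(w)\,W_ep_e\nu_e,$$
and the theorem follows. $\square$
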